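# Lehmann-Unbiased DOA Estimation: Non-Existence and a Sharp Threshold for the Barankin-Type Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lehmann-unbiased constrained Barankin-type bound (LU-CBTB) of Nitzan, Routtenberg, and Tabrikian replaces mean-unbiasedness by the weaker C-unbiasedness. It was proposed as a benchmark for direction-of-arrival (DOA) estimation. We ask how accurate a C-unbiased DOA estimator can be, and what happens to the bound as test points are added. For any finite planar array of omnidirectional sensors and unknown signal amplitude, we show that every uniformly C-unbiased estimator with finite risk has mean zero, and so does no better than ignoring the data. The LU-CBTB tends to 1, its largest possible value, at every signal-to-noise ratio (SNR). Our main result locates this breakdown. Let $t$ be the array SNR, and let the test points use $A$ distinct amplitudes and any number of directions. For symmetric signal alphabets, the bound is asymptotic to the Cramér–Rao bound (CRB) if $A\le(1-\epsilon)t$ and tends to 1 if $A\ge(1+\epsilon)t$. The threshold is the same for all noncollinear arrays. For known amplitude, we construct a unit-modulus, exactly Lehmann-unbiased estimator that attains the CRB asymptotically, even for arrays that admit no mean-unbiased estimator.

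## I. Introduction

Barankin-type bounds [2], [3] apply to estimators that are unbiased at a set of test points. Their usefulness therefore depends on whether good unbiased estimators exist, and for mean-unbiasedness they often do not. Under mild conditions, no mean-unbiased estimator takes values in a compact constrained set [4]. Points of nonidentifiability give another obstruction [9]. The Barankin bound is infinite in common periodic models [5] and generally diverges in models with finitely many outcomes [10].

Lehmann-unbiasedness [6] avoids these obstructions, and it has been used to derive bounds for periodic [7] and constrained [8] parameters. In [1], the resulting C-unbiasedness condition leads to the LU-CBTB on the weighted mean-squared-error (WMSE). The application in [1] is DOA estimation of a constant modulus signal with unknown amplitude. There, a random guess is shown to be C-unbiased, and C-unbiasedness of the constrained maximum likelihood (CML) estimator is inferred from simulations. Whether any estimator that is correlated with the true direction is exactly C-unbiased does not seem to have been asked.

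In this paper, we show that none is. Unlike the results of [4], [5], [9], this one concerns Lehmann-unbiasedness itself, and it follows neither from compactness, nor from periodicity, nor from nonidentifiability. We then determine how many test amplitudes the LU-CBTB tolerates before it degenerates. We know of no earlier sharp threshold of this kind for a Barankin-type bound. Finally, we show that with known amplitude the bound is asymptotically attained by a single exactly Lehmann-unbiased estimator.

Several tools are classical: the Hilbert space view of Barankin bounds [2], [13], the Segal–Bargmann transform [12], the complex-analytic treatment of unbiasedness in incomplete exponential families [14], and the dominant-term argument for linear independence of exponentials.

We write $j=\sqrt{-1}$ and $z\cdot z'=\sum_i z_iz_i'$, without conjugation. The Euclidean and $\ell^1$ norms are $|\cdot|$ and $|\cdot|_1$, and $\mathbf 1$ is the all-ones vector. Positive constants $c,C$ may change from line to line. They never depend on the SNR or on the test points.

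Section II describes the model. Section III states the results, and Section IV applies them to the array of [1]. Section V concludes, and the longer proofs are in the appendices.

## II. DOA estimation problem

### A. Constrained model

We observe
$$x=\alpha e^{j\phi}a(\omega)+n\in\mathbb C^Q,\qquad a_q(\omega)=e^{jp_q\cdot u(\omega)},\qquad u(\omega)=(\cos\omega,\sin\omega).\tag{1}$$
Here $p_q\in\mathbb R^2$ is the position of sensor $q$ multiplied by the wavenumber, and $\alpha>0$. The symbol $e^{j\phi}$ belongs to a finite alphabet $\mathcal S$. The noise is circular Gaussian with known covariance $\sigma^2I$. In [1], the $p_q$ form a uniform circular array (UCA).

The parameter is $\theta=(\nu,\phi,\alpha)$, where $\nu=e^{j\omega}$. As in [1], $\phi$ and $\alpha$ have zero weight, so the WMSE of a complex-valued estimator $\hat\nu$ is $\mathrm E[|\hat\nu-\nu|^2;\theta]$. The subscript 0 marks the true parameter. Define
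$$t=\frac{Q\alpha_0^2}{\sigma^2},\qquad v_q(\omega)=p_q\cdot u'(\omega),\qquad J=\frac{2t}{Q}|v(\omega_0)|^2.\tag{2}$$
Thus $t$ is the array SNR, and $1/J$ is the CRB for $\omega$ when $\alpha$ and $\phi$ are known. A direction $\omega$ is *identifiable* if $a(\omega)$ is not proportional to $a(\omega')$ for any other direction $\omega'$.

### B. Background: C-unbiasedness and the LU-CBTB

An estimator is *C-unbiased* at $\theta$ if
$$\mathrm{Im}\{e^{-j\omega}\,\mathrm E[\hat\nu;\theta]\}=0.\tag{3}$$
It is *uniformly* C-unbiased if (3) holds for all $\theta$. This is necessary for Lehmann-unbiasedness, which requires that $\nu'=\nu$ minimize $\mathrm E[|\hat\nu-\nu'|^2;\theta]$ over $|\nu'|=1$.

Let $\Pi=\{\theta_1,\dots,\theta_P\}$ be a set of test points, and let $L_m$ be the likelihood ratio of $\theta_m$ to $\theta_0$. Put $e_m=-j\nu_mL_m$ for $m=0,\dots,P$, and use the real inner product $\langle f,g\rangle=\mathrm{Re}\,\mathrm E[f\bar g;\theta_0]$. After its zero rows and columns are deleted, the bound of [1] for $\Pi$ reads
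$$B(\Pi)=b^TD^\dagger b,\qquad D_{mn}=\langle e_m,e_n\rangle,\qquad b_m=-\langle\nu_0,e_m\rangle .$$
This is the squared norm of the projection of the constant $\nu_0$ on the real span of the $e_m$. Orthogonality to $e_m$ is condition (3) at $\theta_m$, so
$$B(\Pi)=\min\big\{\mathrm E[|\hat\nu-\nu_0|^2;\theta_0]:\ \hat\nu\text{ is C-unbiased at }\theta_0,\dots,\theta_P\big\}.\tag{4}$$
Taking $\hat\nu=0$ shows that $B(\Pi)\le1$.

The LU-CBTB with $P$ test points is $B^{(P)}=\sup_{|\Pi|\le P}B(\Pi)$. We also define $B_A$ as the supremum of $B(\Pi)$ over all finite sets $\Pi$ with at most $A$ distinct amplitudes. Clearly $B^{(P)}\le B_P$.

### C. Mean functions

Identify $\mathbb C^Q$ with $\mathbb R^{2Q}$. The normalized observation $y=x/(\alpha_0\sqrt Q)$ is then Gaussian with covariance $I/(2t)$ and mean
$$z=\beta s(\omega,\phi),\qquad \beta=\alpha/\alpha_0,\qquad s(\omega,\phi)=e^{j\phi}a(\omega)/\sqrt Q .$$
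The true mean $z_0=s(\omega_0,\phi_0)$ is a unit vector.

If $\hat\nu$ has finite second moment at $\theta_0$, its expectation as a function of $z$ extends to the entire function
$$G(z_0+\zeta)=\mathrm E\big[\hat\nu\,e^{2t\,\zeta\cdot(y-z_0)-t\,\zeta\cdot\zeta};\theta_0\big],\qquad\zeta\in\mathbb C^{2Q}.$$
We call $G$ the *mean function* of $\hat\nu$. The map $\hat\nu\mapsto G$ sends Hermite polynomials to monomials in $\zeta$. By the Segal–Bargmann theorem [12], it is an isometry from the square-integrable functions of $y$ onto the entire functions with finite norm
$$\|G\|^2=\Big(\frac{2t}{\pi}\Big)^{2Q}\int_{\mathbb C^{2Q}}|G(z_0+\zeta)|^2e^{-2t|\zeta|^2}\,d\zeta.\tag{5}$$
In particular, the WMSE at $\theta_0$ is $\|G-\nu_0\|^2$. Distinct monomials in $\zeta$ are orthogonal, and the linear ones contribute $|\nabla G(z_0)|^2/(2t)$. A randomized estimator has the same mean function as its conditional expectation given $y$.

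## III. C-unbiased estimators and the LU-CBTB

The results use the following conditions, where indicated.

- **C.1)** The sensors are not collinear, and the phase reference is their centroid: $\sum_qp_q=0$.
- **C.2)** The direction $\omega_0$ is identifiable.
- **C.3)** The alphabet is symmetric, $\mathcal S=-\mathcal S$, as in quadrature phase-shift keying (QPSK).

Under C.1, $v(\omega)$ is nonzero and orthogonal to $\mathbf 1$. Moreover, all but finitely many directions are identifiable (Appendix C).

### A. Non-existence for unknown amplitude

**Theorem 1.** *Consider any finite planar array, and fix $\phi$. Let $\hat\nu$ have finite second moment at some parameter value. Suppose that (3) holds on the product of an infinite set of directions and a bounded infinite set of amplitudes. Then*
$$\mathrm E[\hat\nu;\theta]=0\qquad\text{for all }\omega\text{ and }\alpha .$$
*Consequently, every uniformly C-unbiased estimator has WMSE at least 1 everywhere. If it has unit modulus, its WMSE is identically 2, which is the WMSE of a random guess.*

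*Proof:* See Appendix A. ∎

The conclusion depends on the sensors being omnidirectional. For the crossed-loop steering vector $a(\omega)=(1,\cos\omega,\sin\omega)$, the phase of $\bar x_1(x_2+jx_3)$ is distributed symmetrically about $\omega$. It therefore gives a consistent estimator that is C-unbiased for all $\alpha$ and $\phi$. That model has the same constraint, the same periodicity, and the same loss of identifiability at $\alpha=0$.

**Corollary 2.** *Under C.1, and for each symbol, the CML estimator violates (3) at almost every $(\omega,\alpha)$.*

*Proof:* The CML estimator maximizes $\mathrm{Re}\{e^{-j\phi}a^H(\omega)x\}$. At an identifiable direction it is consistent as $\alpha\to\infty$, by the equality case of the Cauchy–Schwarz inequality. Its mean is thus not identically zero. By Theorem 1, the real-analytic function on the left of (3) is not identically zero, so its zero set is null. ∎

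### B. Threshold of the LU-CBTB

We first give a quantitative form of Theorem 1. Let
$$\Gamma_N=\Big\{\sum_qn_qp_q:\ n\in\mathbb Z^Q,\ |n|_1\le N\Big\}.$$

**Proposition 3.** *Consider any finite planar array. Put $N=2A$ if C.3 holds and $N=A$ otherwise. Then, at every SNR,*
$$B_A\ \ge\ e^{-2t}\sum_{k=0}^{N-1}\frac{(2t)^k}{k!}.\tag{6}$$
*The same lower bound holds for $B^{(P)}$ if $P\ge2N|\Gamma_{N-1}|$. In particular, $\lim_{P\to\infty}B^{(P)}=1$.*

*Proof:* See Appendix B. ∎

Under C.3, the right side of (6) passes from 0 to 1 at $A\approx t$. Our main result is that no choice of test points moves the bound away from the CRB any earlier. Put $c_\kappa=1-\kappa+\kappa\log\kappa$, which is positive for $\kappa\ne1$.

**Theorem 4.** *Assume C.1–C.3.*

*(a) Let $0<\kappa<1$. There are constants $C$ and $t_0$ such that, for $t\ge t_0$ and $1\le A\le\kappa t$,*
$$\frac1{1+J}\ \le\ B_A\ \le\ \frac1J+\frac C{t^2}.\tag{7}$$

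*(b) Let $\kappa>1$. For $A\ge\kappa t$,*
$$1-e^{-2c_\kappa t}\ \le\ B_A\ \le\ 1.\tag{8}$$

*Proof:* Part (b) follows from (6) and the Chernoff bound for a Poisson variable with mean $2t$. Part (a) is proved in Appendix D and does not use C.3. ∎

The lower bound in (7) needs only one test point. Hence $B^{(P)}=1/J+O(t^{-2})$ for $1\le P\le\kappa t$.

In the other direction, let $d$ be the rank of the additive group generated by the $p_q$. Then $|\Gamma_N|=O(N^d)$, so $B^{(P)}\to1$ as $t\to\infty$ with $P\ge Ct^{d+1}$, for a suitable $C$. In particular, the limits of high SNR and of many test points do not commute.

### C. Known amplitude

When $\alpha$ is known, (7) applies with $A=1$ for any number of test points. However, the minimizer in (4) depends on $\theta_0$ and need not have unit modulus. The next theorem removes both defects.

**Theorem 5.** *Assume that C.1 holds, that all directions are identifiable, and that $\alpha$ is known. For all sufficiently large $t$, there is a randomized estimator with $|\hat\nu|=1$ that is Lehmann-unbiased at every $(\omega,\phi)$. Its WMSE is $1/J+O(t^{-2})$, uniformly in the true direction and symbol.*

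*Proof:* See Appendix E. ∎

The obstruction of [4] to mean-unbiasedness can sometimes be avoided by letting the estimator leave the constrained set [11]. For lattice arrays, even this does not help.

**Proposition 6.** *Suppose that some $\ell\in\mathbb R^2\setminus\{0\}$ satisfies $p_q\cdot\ell\in2\pi\mathbb Z$ for all $q$. This holds for every UCA with 3, 4, or 6 sensors. Then, even if $\alpha$ and $\phi$ are known, no estimator with finite second moment is mean-unbiased for $\nu$ in all directions.*

*Proof:* The real coordinates of $s$ are entire, $\ell$-periodic functions of $u\in\mathbb C^2$, and hence so is $G(s)$. By analytic continuation in $\omega$, mean-unbiasedness gives $G(s)=u_1+ju_2$ on the complex circle $u\cdot u=1$. This circle contains both points $\pm\ell/2+b(-\ell_2,\ell_1)$, where $b^2=|\ell|^{-2}-1/4$. They differ by $\ell$, so $\ell_1+j\ell_2=0$, a contradiction. ∎

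## IV. Example: four-sensor UCA with a QPSK signal

The array simulated in [1] has $p_q\in\{(\pm\varrho,0),(0,\pm\varrho)\}$, with $\varrho=0.5$ or $\varrho=3.2$. With $\mathrm{SNR}=\alpha_0^2/\sigma^2$, we have $t=4\,\mathrm{SNR}$ and $J=4\varrho^2\,\mathrm{SNR}$. Also $|\Gamma_{N-1}|\le2N^2$, so $32A^3$ test points suffice in (6).

For instance, take $\varrho=0.5$ and an SNR of 20 dB. The CRB is $0.01$, whereas (8) gives $B_{450}>0.997$. The curves in [1] use three test points, which at this SNR is far below the threshold.

The inequality proved in [1] remains valid, but the CML estimator satisfies its hypothesis only approximately. Its C-bias is visible in the simulations of [1] for $\varrho=3.2$. By Corollary 2, it is also nonzero almost everywhere for $\varrho=0.5$. Whenever the CML estimator has WMSE below 1, the LU-CBTB with enough test points exceeds that WMSE.

With known amplitude, the comparison strongly favors Lehmann-unbiasedness. For $\varrho<\pi/\sqrt2$ all directions are identifiable, so the LU-CBTB is asymptotically attained by Theorem 5. By Proposition 6, no mean-unbiased estimator with finite WMSE exists.

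## V. Conclusion

For arrays of omnidirectional sensors, exact Lehmann-unbiasedness over a continuum of amplitudes rules out all useful DOA estimators. The LU-CBTB is unaffected by this, to first order, until the number of test amplitudes reaches the array SNR, and it then jumps to 1. At a single known amplitude, exact Lehmann-unbiasedness costs nothing to first order.

The threshold is sharp in the number of amplitudes. In the total number of test points, we have located it only between orders $t$ and $t^{d+1}$.

## Appendix A: Proof of Theorem 1

**Lemma 7.** *Let $g(\omega)=\sum_kc_ke^{jk\cdot u(\omega)}$ be a finite sum over distinct $k\in\mathbb R^2$. If $e^{-j\omega}g(\omega)$ is real for infinitely many directions, then all $c_k$ vanish.*

*Proof:* By adding zero coefficients, we may assume that the index set is symmetric. For real $\omega$,
$$2j\,\mathrm{Im}\{e^{-j\omega}g(\omega)\}=\sum_k\big(c_ke^{-j\omega}-\bar c_{-k}e^{j\omega}\big)e^{jk\cdot u(\omega)}.$$
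The right side is entire and has infinitely many zeros in $[-\pi,\pi]$, so it vanishes identically.

Choose a real $\vartheta$ for which the numbers $k\cdot u'(\vartheta)$ are distinct, and set $\omega=\vartheta-j\xi$ with $\xi\to\infty$. Then $|e^{jk\cdot u(\omega)}|=\exp(k\cdot u'(\vartheta)\sinh\xi)$. If $(c_k,c_{-k})\ne(0,0)$, the factor in parentheses eventually has modulus between $ce^{-\xi}$ and $Ce^{\xi}$. Among these $k$, the one that maximizes $k\cdot u'(\vartheta)$ therefore dominates the sum. Since the sum is zero, there is no such $k$. ∎

Expand the mean function at the origin as $G=\sum_kG_k$, where $G_k$ is a homogeneous polynomial of degree $k$. Condition (3) becomes
$$\sum_{k\ge0}\beta^k\,\mathrm{Im}\{e^{-j\omega}G_k(s(\omega,\phi))\}=0.\tag{9}$$
For each of the given directions, this entire function of $\beta$ has a bounded infinite set of zeros. All its coefficients therefore vanish.

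The function $\omega\mapsto G_k(s(\omega,\phi))$ belongs to
$$V_k=\mathrm{span}_{\mathbb C}\{e^{jk'\cdot u(\omega)}:k'\in\Gamma_k\}.$$
By Lemma 7 it is identically zero. Hence $G(\beta s(\omega,\phi))=0$ for all $\beta$ and $\omega$, and the WMSE equals $1+\mathrm E[|\hat\nu|^2;\theta]$. ∎

## Appendix B: Proof of Proposition 3

By Lemma 7, the real functionals $g\mapsto\mathrm{Im}\{e^{-j\omega}g(\omega)\}$ have trivial common kernel on $V_{N-1}$. This space has real dimension at most $2|\Gamma_{N-1}|$. So there is a set $\Omega$ of at most $2|\Gamma_{N-1}|$ directions whose functionals already have trivial common kernel.

Let $\Pi_\epsilon$ consist of all parameters with direction in $\Omega$, amplitude in $\{\epsilon,2\epsilon,\dots,A\epsilon\}$, and symbol $e^{j\phi_0}$. Under C.3, include the symbol $-e^{j\phi_0}$ as well, which amounts to allowing negative $\beta$. Then $|\Pi_\epsilon|\le2N|\Gamma_{N-1}|$.

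The minimizers in (4) are bounded in $L^2$. Along a sequence $\epsilon\to0$, they converge weakly to an estimator with mean function $G$, and
$$\liminf B(\Pi_\epsilon)\ge\|G-\nu_0\|^2.$$
Their mean functions are locally bounded and converge pointwise, hence locally uniformly with all derivatives.

For $\omega\in\Omega$, the left side of (9) for each minimizer has $N$ distinct real zeros, and these tend to 0. By Rolle's theorem, the first $N$ coefficients in (9) vanish for $G$. By the choice of $\Omega$, $G_k(s(\omega,\phi_0))=0$ for all $\omega$ and all $k<N$. In particular, $g(\beta)=G(\beta z_0)$ vanishes to order at least $N$ at 0.

Use real orthonormal coordinates with first axis $z_0$, and keep only the monomials in the first coordinate in (5). This gives
$$\|G-\nu_0\|^2\ge\frac{2t}\pi\int_{\mathbb C}|g(\beta)-\nu_0|^2e^{-2t|\beta-1|^2}d\beta=\frac{2t}\pi\int_{\mathbb C}|f(\beta)|^2e^{-2t|\beta|^2}d\beta,$$
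where $f(\beta)=(g(\beta)-\nu_0)e^{2t\beta-t}=\sum_kf_k\beta^k$. The last expression equals $\sum_k|f_k|^2k!/(2t)^k$. For $k<N$ we have $f_k=-\nu_0e^{-t}(2t)^k/k!$, and (6) follows. ∎

## Appendix C: A construction at fixed amplitude

Lemma 7 rules out finite sums of plane waves. Here we show that it fails for infinite sums, even with very rapidly decreasing coefficients.

Let $\psi_q(\omega,\phi)=\phi+p_q\cdot u(\omega)$ be the noise-free sensor phases. Let $\mathcal E$ be the set of functions
$$\sum_{n\in\mathbb Z^Q,\ n\cdot\mathbf 1=0}c_ne^{jn\cdot\psi}\qquad\text{with}\qquad|c_n|\le Ce^{-c|n|^{4/3}}$$
for some $c,C>0$. This set is closed under sums, products, and conjugation.

**Lemma 8.** *Under C.1, there are $F_0\in\mathcal E$ and real-valued $I_1,\dots,I_Q\in\mathcal E$ with the following properties at every point $\psi=\psi(\omega,\phi)$.*

1. *$e^{-j\omega}F_0\ge0$ and $I_1=\dots=I_Q=0$.*
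2. *If $\omega$ is identifiable, then $F_0\ne0$, and the gradients $\nabla I_q$ span $\{\mathbf 1,v(\omega)\}^\perp$.*

*Proof: Choice of a lattice.* Let $\Gamma$ be the group generated by the baselines $p_q-p_1$. We choose linearly independent $k_1,k_2\in\Gamma$ so that the lattice $\mathcal L=\{\ell:k_1\cdot\ell,\ k_2\cdot\ell\in2\pi\mathbb Z\}$ satisfies
$$\ell\in\mathcal L,\ |\ell|\le2\quad\Longrightarrow\quad k\cdot\ell\in2\pi\mathbb Z\ \text{ for all }k\in\Gamma.\tag{10}$$
The closure of $\Gamma$ is a closed subgroup that spans $\mathbb R^2$, so there are three cases.

- If it is a lattice, take a basis.
- If it is $\mathbb R^2$, take $|k_1|,|k_2|<\pi$. Then only $\ell=0$ occurs in (10).
- If it is $\mathbb Re\oplus\mathbb Ze'$, take $k_1\in\mathbb Re$ with $0<|k_1|<\pi$, and $k_2\in e'+\mathbb Re$. Then every $\ell$ in (10) satisfies $e\cdot\ell=0$ and $e'\cdot\ell\in2\pi\mathbb Z$.

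By (10), $\omega$ is nonidentifiable exactly when $|u(\omega)+\ell|=1$ for some nonzero $\ell\in\mathcal L$. This happens for only finitely many $\omega$.

*Periodization.* For $u\in\mathbb C^2$, put $w(u)=u\cdot u-1$ and
$$\Phi(u)=e^{-w(u)}\prod_{\ell\in\mathcal L\setminus\{0\}}\big(1-e^{-w(u+\ell)}\big)^2 .$$
Let $M=1+|\mathrm{Im}\,u|^2$, so that $|e^{-w(u+\ell)}|=e^{M-|\mathrm{Re}\,u+\ell|^2}$. Consider the sum $\sum_\ell\log(1+|e^{-w(u+\ell)}|)$. The $O(M)$ lattice points with $|\mathrm{Re}\,u+\ell|^2\le2M$ contribute $O(M)$ each, and the others contribute $O(1)$ in total. Thus $\Phi$ is entire and
$$|\Phi(u)|\le e^{CM^2-|\mathrm{Re}\,u|^2}.$$
Moreover, $\Phi(u(\omega))\ge0$, with strict inequality if $\omega$ is identifiable.

Let $g$ be a polynomial or a plane wave $e^{jk\cdot u}$, and define
$$\mathcal P[g](u)=\sum_{\ell\in\mathcal L}g(u+\ell)\Phi(u+\ell).$$
This function is entire, $\mathcal L$-periodic, and bounded by $e^{CM^2}$. Shifting the contour by $\xi$ bounds its Fourier coefficient at frequency $k$ by $\exp(C(1+\xi^4)-\xi|k|)$. Taking $\xi=c|k|^{1/3}$ with small $c$ gives a bound of the form $Ce^{-c|k|^{4/3}}$.

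Every term with $\ell\ne0$ contains the factor $(1-e^{-w(u)})^2$. Hence $\mathcal P[g]$ and $g\Phi$ have the same value and gradient on the unit circle.

*Transfer to the sensor phases.* Write $k_i=\sum_qn_q^{(i)}p_q$, with $n^{(i)}\in\mathbb Z^Q$ and $n^{(i)}\cdot\mathbf 1=0$. Define the linear map $U:\mathbb R^Q\to\mathbb R^2$ by $k_i\cdot U\psi=n^{(i)}\cdot\psi$ for $i=1,2$. Then $U\psi(\omega,\phi)=u(\omega)$, and $\mathcal P[g](U\psi)$ belongs to $\mathcal E$. Set
$$F_0=\mathcal P[u_1+ju_2](U\psi),\qquad I_1=\mathcal P[w](U\psi),$$
$$I_q=\mathrm{Im}\big\{e^{j(\psi_q-\psi_1)}\,\mathcal P[e^{-j(p_q-p_1)\cdot u}](U\psi)\big\},\qquad q\ge2.$$
Property 1 follows at once. At $\psi(\omega,\phi)$, the derivatives in a direction $\delta$ are
$$\nabla I_1\cdot\delta=2\Phi\,u(\omega)\cdot U\delta,\qquad\nabla I_q\cdot\delta=\Phi\,\big(\delta_q-\delta_1-(p_q-p_1)\cdot U\delta\big).$$
If $\Phi>0$, these all vanish exactly when $\delta\in\mathrm{span}\{\mathbf 1,v(\omega)\}$. This proves Property 2. ∎

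At an identifiable direction, $\nabla\arg F_0\cdot\mathbf 1=0$ and $\nabla\arg F_0\cdot v=1$. The vector $v/|v|^2$ satisfies the same two equations. By Property 2, there are real numbers $b_q$ with
$$\nabla\arg F_0+\sum_qb_q\nabla I_q=v/|v|^2.\tag{11}$$

## Appendix D: Proof of Theorem 4(a)

For the lower bound, use one test point that differs from $\theta_0$ only in its direction, $\omega_0+\epsilon$. As $\epsilon\to0$, $(e_1-e_0)/\epsilon$ converges in $L^2$ to $\nu_0(1-j\upsilon)$, where $\upsilon$ is the score for $\omega$. This limit has squared norm $1+J$ and inner product 1 with $\nu_0$. Hence $B_A\ge B^{(1)}\ge1/(1+J)$.

For the upper bound, write $r=z\cdot z$. Let $r_0=1$, and let $r_1,\dots,r_A$ be the values of $\beta^2$ at the test amplitudes. By (4) and (5), it suffices to find an entire $G$ such that
$$e^{-j\omega}G(\sqrt{r_i}\,s(\omega,\phi))\in\mathbb R\ \text{ for all }i,\omega,\phi,\qquad\|G-\nu_0\|^2\le1/J+Ct^{-2}.\tag{12}$$
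We start from a function that works at all amplitudes but is singular on the complex cone $r=0$. We then remove the singularity. Throughout, $t$ is large and $z=z_0+\zeta$.

**Step 1: A singular solution.** Let $\psi_0=\psi(\omega_0,\phi_0)$, and take $b_q$ from (11) at $\psi_0$. Choose a real trigonometric polynomial $g\in\mathcal E$ such that $g|F_0|$ has value 1 and gradient zero at $\psi_0$. This is possible because $\nabla|F_0|\perp\mathbf 1$. Put
$$F=gF_0\Big(1+j\sum_qb_qI_q\Big)=\sum_nc_ne^{jn\cdot\psi}\in\mathcal E.$$
Then $e^{-j\omega}F(\psi(\omega,\phi))$ is always real, $F(\psi_0)=\nu_0$, and $\nabla F(\psi_0)=j\nu_0v/|v|^2$.

Since $n\cdot\mathbf 1=0$, the number $|n|_1$ is even. Define homogeneous polynomials of degree $2m$ by
$$R_m(z)=Q^m\sum_{|n|_1=2m}c_n\prod_q\big(z_{2q-1}+j\,\mathrm{sgn}(n_q)z_{2q}\big)^{|n_q|}.$$
They satisfy
$$|R_m(z)|\le Ce^{-cm^{4/3}}|z|^{2m}.\tag{13}$$
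Hence $G_*=\sum_{m\ge0}R_m/r^m$ is holomorphic for $r\ne0$, and $G_*(\beta s(\omega,\phi))=F(\psi(\omega,\phi))$ for all $\beta>0$.

Because $G_*$ is homogeneous of degree zero, its derivatives at $z_0$ with respect to the $Q$ sensor magnitudes sum to zero. We cancel them by adding to $R_1$ a linear combination of the polynomials $Q(z_{2q-1}^2+z_{2q}^2)-r$. These polynomials vanish whenever all sensor magnitudes are equal, so the preceding properties are preserved. After this correction,
$$G_*(z_0)=\nu_0,\qquad\frac{|\nabla G_*(z_0)|^2}{2t}=\frac{Q|\nabla F(\psi_0)|^2}{2t}=\frac1J.\tag{14}$$

**Step 2: Terms of low degree.** Put $K=\lceil t^{4/5}\rceil$, and let
$$S(r)=\sum_{l<K}\binom{K+l-1}{l}(1-r)^l$$
be the Taylor polynomial of $r^{-K}$ at 1. Define
$$G_1=S(r)\sum_{m\le K}R_m\,r^{K-m},$$
a polynomial in $z$ of degree at most $4K$.

If $|\zeta|\le1/40$, then $|r-1|\le1/16$, and so
$$|1-r^KS(r)|\le(17/16)^K\sum_{l\ge K}2^{K+l}16^{-l}\le2\cdot2^{-K}.$$
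Together with (13), this gives $|G_1-G_*|\le C2^{-K}$ on that ball. In particular, $|G_1|\le C$ there.

A polynomial of degree at most $n$ in one variable, bounded by $C$ on the unit disc, is bounded by $C|w|^n$ outside it. Applying this on complex lines through $z_0$ gives
$$|G_1(z_0+\zeta)|\le C\max(1,40|\zeta|)^{4K}\le Ce^{CK|\zeta|^2}\qquad\text{for all }\zeta.\tag{15}$$

Let $E_1=G_1-\nu_0-\nabla G_*(z_0)\cdot\zeta$. The estimates inside and outside the ball give
$$|E_1|\le C(2^{-K}+|\zeta|^2)e^{CK|\zeta|^2}.$$
Since $K=o(t)$, (5) yields $\|E_1\|=O(1/t)$. Cauchy's inequality gives $\nabla E_1(z_0)=O(2^{-K})$. By (14) and the orthogonality of monomials,
$$\|G_1-\nu_0\|^2=1/J+O(t^{-2}).\tag{16}$$

**Step 3: Terms of high degree.** Call $r_i$ *small* if $r_i\le t^{-5}$ and *large* otherwise. Let $\Lambda(r)=\prod(1-r/r_i)$, the product being over the large $r_i$. Let $\Lambda_l$ be the Taylor polynomial of $1/\Lambda$ at 0 of degree $l-1$. Then
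$$\varphi_l(r)=r^{-l}\big(1-\Lambda(r)\Lambda_l(r)\big)$$
is a polynomial of degree at most $A$, and it equals $r^{-l}$ at every large $r_i$. The absolute values of its coefficients sum to at most $(1+t^5)^{A+1}2^{A+l}t^{5l}$. Define
$$G_2=S(r)\sum_{m>K}R_m\,\varphi_{m-K}(r).$$

By (13), the $m$th term, including the factor $S(r)$, is at most $Ce^{-cm^{4/3}}[t(2+|\zeta|)]^{C(t+m)}$. We use the elementary inequality $(2+\xi)^n\le(2+\sqrt n)^ne^{\xi^2}$, valid for $\xi\ge0$. It bounds this term by
$$\exp\big(-cm^{4/3}+C(t+m)\log(t+m)\big)\,e^{|\zeta|^2}.$$
For $m>K$ we have $t\le m^{5/4}$, so the first exponent is at most $-cm^{4/3}/2$. Since $K^{4/3}\ge t^{16/15}$, the function $G_2$ is entire and
$$|G_2(z_0+\zeta)|\le e^{-t+|\zeta|^2}.\tag{17}$$

Where $r$ equals a large $r_i$, we have $G_1+G_2=r_i^KS(r_i)G_*$, which is a real multiple of $G_*$. Thus $G_1+G_2$ meets the first requirement of (12) at all large $r_i$.

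**Step 4: Small amplitudes.** Let $N\le\kappa t$ be the number of small $r_i$. We construct an entire function $h$ that is real on $\mathbb R^{2Q}$, vanishes wherever $r$ equals a small $r_i$, and satisfies
$$|h(z_0+\zeta)-1|\le Ct^{-2}e^{(1-\eta)t|\zeta|^2},\qquad\eta=c_\kappa/102.\tag{18}$$
This is the only step that uses $\kappa<1$. If $N=0$, take $h=1$.

Otherwise, consider
$$f(w)=1-e^{-tw}\sum_{k<N}\frac{(tw)^k}{k!},$$
which has a zero of order $N$ at 0. Put $\xi=|w-1|$. We have
$$\sum_{k<N}\frac{(t|w|)^k}{k!}\le\kappa^{-\kappa t/2}e^{\sqrt\kappa\,t|w|}\qquad\text{and}\qquad\sqrt\kappa\,|w|\le\frac{\kappa+|w|^2}2 .$$
These give $|f(w)-1|\le e^{t(\xi^2-c_\kappa)/2}$. We also have $|f(w)-1|\le e^{t(|w|-\mathrm{Re}\,w)}\le e^{2t\xi}$. Using the first bound for $\xi\le10$ and the second for $\xi\ge10$, we obtain
$$|f(w)-1|\le e^{-\eta t}M(w),\qquad M(w)=e^{(1-\eta)t|w-1|^2/2}\ge1.$$

Now define
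$$H(w_+,w_-)=f(w_+)f(w_-)\prod_{r_i\text{ small}}\Big(1-\frac{r_i}{w_+w_-}\Big).$$
This function is entire and symmetric, and its Taylor coefficients are real. If $|w_+|,|w_-|\ge1/t$, each factor in the product is within $t^{-3}$ of 1, so the product is $1+O(t^{-2})$. In this region, therefore,
$$|H(w_+,w_-)-1|\le Ct^{-2}M(w_+)M(w_-).\tag{19}$$
On the disc $|w|\le1/t$, the weight $M$ varies by a factor of at most $e^2$. The maximum principle in each variable thus extends (19) to all of $\mathbb C^2$.

By symmetry, $H$ is an entire function of $w_++w_-$ and $w_+w_-$, again with real coefficients. Define $h(z)$ by the substitution
$$w_++w_-=2\,z\cdot z_0,\qquad w_+w_-=z\cdot z .$$
Then $h$ is entire, real on $\mathbb R^{2Q}$, and has the required zeros. Write $\zeta=\zeta_1z_0+\zeta_\perp$ with $\zeta_\perp\cdot z_0=0$. Then $w_\pm-1=\zeta_1\pm j\sqrt{\zeta_\perp\cdot\zeta_\perp}$, so
$$|w_+-1|^2+|w_--1|^2=2|\zeta_1|^2+2|\zeta_\perp\cdot\zeta_\perp|\le2|\zeta|^2 .$$
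Hence (19) implies (18).

**Step 5: Conclusion.** The function $G=h(G_1+G_2)$ meets the first requirement of (12) at every $r_i$. By (15), (17), (18), and $K=o(t)$,
$$|G-G_1|\le Ct^{-2}e^{(1-\eta/2)t|\zeta|^2}.$$
By (5), $\|G-G_1\|^2\le Ct^{-4}(2/\eta)^{2Q}$. Together with (16), this gives the second requirement of (12). No constant depends on the $r_i$, so (7) follows. ∎

## Appendix E: Proof of Theorem 5

Put $\gamma=\alpha^2/\sigma^2=t/Q$. The estimator uses only the observed phases $\angle x_q$.

**Moments of the phases.** We have $\mathrm E[e^{jk\angle x_q}]=\rho_{|k|}e^{jk\psi_q}$, where $\rho_0=1$ and
$$\rho_k=\mathrm E\big[(1-Y/\gamma)_+^{k/2}\big],\qquad Y\sim\mathrm{Gamma}(k/2,1),\quad k\ge1.\tag{20}$$
To verify this, set $\sigma=1$. Completing the square gives
$$\mathrm E[x_q^ke^{-b|x_q|^2}]=\gamma^{k/2}e^{jk\psi_q}(1+b)^{-k-1}e^{-\gamma b/(1+b)}.$$
Multiplying by $b^{k/2-1}/\Gamma(k/2)$, integrating over $b>0$, and substituting $Y=\gamma b/(1+b)$ yields (20).

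By (20), $\rho_k$ increases with $\gamma$. At $\gamma=1$, the beta integral shows that it is at least $e^{-1}\Gamma(k/2+1)/k!\ge1/(4\,k!)$. Also, $|(1-\xi)_+^{k/2}-1+k\xi/2|\le Ck^2\xi^2$ for $\xi\ge0$, so $\rho_k=1-k^2/(4\gamma)+O(k^4/\gamma^2)$. For $\rho(n)=\prod_q\rho_{|n_q|}$ and large $\gamma$, we obtain
$$\frac1{\rho(n)}\le4^Q|n|_1!\ \text{ for all }n,\qquad\frac1{\rho(n)}=1+\frac{|n|^2}{4\gamma}+O\Big(\frac{|n|^4}{\gamma^2}\Big)\ \text{ for }|n|\le\gamma^{1/3}.\tag{21}$$

**The target mean.** The points $\psi(\omega,\phi)$ form a compact embedded surface $\Psi$ in the torus $(\mathbb R/2\pi\mathbb Z)^Q$. The gradients $\nabla I_q$ have constant rank on $\Psi$. Hence the coefficients $b_q$ in (11) can be chosen smoothly on $\Psi$ and extended to smooth real functions on the torus.

Put $R=F_0(1+j\sum_qb_qI_q)$. Choose a smooth positive function $\chi$ on $[0,\infty)$ with $\chi(\xi)\le\xi^{-1/2}$, and with equality for $\xi\ge\frac12\min_\Psi|R|^2$. Then $F=R\,\chi(|R|^2)$ satisfies $|F|\le1$ everywhere and $|F|=1$ near $\Psi$. On $\Psi$, we have $F=\nu$ and $\nabla\arg F=v/|v|^2$.

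Let $\Delta$ be the Laplacian on the torus. Choose a smooth real function $\lambda$ that equals $-\mathrm{Re}(\Delta F/F)$ wherever $|F|\ge1/2$. On $\Psi$, $\lambda=|\nabla\arg F|^2=|v|^{-2}$. We can write
$$\Big(1-\frac\lambda{4\gamma}\Big)F=F_0g_0+j\sum_qF_0I_qg_q,\tag{22}$$
where the $g_q$ are real and smooth, with each derivative bounded uniformly in $\gamma\ge1$.

Replace $g_0,\dots,g_Q$ by their Fourier sums over $|n|\le\gamma^{1/4}$, and call the resulting function $F_\gamma=\sum_nc_ne^{jn\cdot\psi}$. It has three properties.

- It differs from (22) by $O(\gamma^{-2})$ in every fixed $C^k$ norm.
- It is exactly a real multiple of $\nu$ on $\Psi$.
- For large $\gamma$ and $|n|>\gamma^{1/3}$, it satisfies $|c_n|\le Ce^{-c|n|^{4/3}}$, because $F_0$ and $F_0I_q$ belong to $\mathcal E$.

**The estimator.** By (21), the series
$$T(\psi)=\sum_n\frac{c_n}{\rho(n)}e^{jn\cdot\psi}$$
converges absolutely, and its terms with $|n|>\gamma^{1/3}$ sum to $O(\gamma^{-2})$. The sensors are independent, so $\mathrm E[T(\angle x);\theta]=F_\gamma(\psi(\omega,\phi))$. Moreover, uniformly on the torus,
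$$T=F_\gamma-\frac{\Delta F_\gamma}{4\gamma}+O(\gamma^{-2})=F-\frac{\lambda F+\Delta F}{4\gamma}+O(\gamma^{-2}).$$
Where $|F|\ge1/2$, the ratio $(\lambda F+\Delta F)/F$ is purely imaginary, so $|T|\le1+C\gamma^{-2}$. Elsewhere, $|T|<1$ for large $\gamma$.

Put $\tilde T=T(\angle x)/(1+C\gamma^{-2})$, and let $\hat\nu=\pm e^{j\angle\tilde T}$ with probabilities $(1\pm|\tilde T|)/2$. Then $|\hat\nu|=1$ and $\mathrm E[\hat\nu;\theta]=\mu\nu$, where $\mu$ is real and
$$\mu=1-\frac1{4\gamma|v(\omega)|^2}+O(\gamma^{-2})>0.$$
For $|\nu'|=1$, we have $\mathrm E[|\hat\nu-\nu'|^2;\theta]=2-2\mu\,\mathrm{Re}\{\bar\nu\nu'\}$. This is minimized at $\nu'=\nu$, so $\hat\nu$ is Lehmann-unbiased. Its WMSE is $2-2\mu=1/J+O(t^{-2})$. ∎
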